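# An asymptotically optimal proximal gradient method for multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems with $m$ objectives, each the sum of a convex function with $L$-Lipschitz gradient and a closed proper convex function. Tanabe, Fukuda and Yamashita showed that $k$ Jacobian evaluations reduce a standard merit function to $2LR/(k+1)^2$, where $R$ measures the squared distance to the relevant weak Pareto points. Under the same assumptions, we give a method that achieves
$$\Bigl(1+O\bigl((m\log k/k)^{1/3}\bigr)\Bigr)\frac{LR}{k^2}.$$
This halves the leading constant for every fixed $m$, and more generally for $m=o(k/\log k)$. By Drori's lower bound, no deterministic first-order method has a smaller constant. The method needs neither $R$ nor the number of iterations, and its iterates stay in the initial level set. It combines a predictor–corrector step with slowly moving weights on the objectives, and a logarithmic potential shows that this step rarely has to be shortened.

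## 1 Introduction

A multiobjective problem asks us to minimize several functions of the same variable. Since these functions usually have different minimizers, one looks for *weakly Pareto optimal* points, at which the objectives cannot all be strictly improved together.

Such points can be found by minimizing a weighted sum, but the user must then supply the weights, and the solution may be worse than the starting point in some objective. Descent methods avoid both problems. Examples are the steepest descent method [6] and the proximal gradient method [20], which has rate $O(1/k)$ on convex problems [21].

For a single objective, Nesterov's method [13] and FISTA [2] have error at most $2LR/(k+1)^2$. The order is optimal, but the constant is not. The optimized gradient method (OGM) [5, 11] halves it, and Drori [4] proved that OGM is exactly optimal. For composite objectives, proximal versions of OGM were studied in [3, 25], and OptISTA [10] attains the optimal constant.

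For several objectives, Tanabe, Fukuda and Yamashita [23] extended FISTA and proved $u_0(x^k)\le 2LR/(k+1)^2$ for the merit function $u_0$ of [22]. Later work covers other momentum factors [24], monotone variants [15], inertial dynamics [19] and convergence of the iterates [24, 26]. Zhang and Yang [27] and Huang [9] obtained the rate $o(1/k^2)$ on each fixed problem, a rate that cannot be uniform over problems with given $L$ and $R$. Huang also proved the uniform bound $2LR/(k(k+3))$. For general $m$, all uniform bounds known to us have leading constant at least $2$, whereas Drori's lower bound has constant $1$. Applying OptISTA to a weighted sum does not close this gap, because $R$ does not control the distance to a minimizer of that sum.

In this paper we close the gap for every fixed $m$. We construct a method with $F(x^k)\le F(x^0)$ and $u_0(x^k)\le(1+o(1))LR/k^2$, where the $o(1)$ term is explicit and depends on the problem only through $m$ (Theorem 5.2). The difficulty is that OGM compares consecutive gradients of one function, while a multiobjective method changes its weighted sum at every iteration. We let the weights change only by factors close to one, and shorten the step when a larger change would be needed. Each shortened step increases a potential whose total growth is $O(m\log k)$, so such steps are rare.

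Several ingredients are borrowed. We measure progress by a maximum of the objectives, as in Nesterov's minimax scheme [14, Section 2.3]. Our basic steps have the three-sequence form of Auslender and Teboulle [1], and the factor two comes from the inequality that underlies OGM. Prediction with the previous gradient is an idea of Popov [16], also used in optimistic online learning [17]. Boxes for multipliers appear in [12], and the stability of log-barrier weights is exploited in [7]. Limiting a step by the relative change of the weights, and counting such steps with a potential, follows Garg and Könemann [8].

Section 2 fixes the notation, and Section 3 reviews the method of [23] and the lower bound. Section 4 describes the new method, and Section 5 proves its rate. Section 6 treats the subproblems through their duals.

## 2 Preliminaries

We use the Euclidean inner product and norm. Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\Delta^m$ is the standard simplex in $\mathbf R^m$. For a closed proper convex function $\phi$, let $\operatorname{prox}_\phi(z)$ be the minimizer of $\phi+\frac12\|\cdot-z\|^2$. By strong convexity, $p=\operatorname{prox}_\phi(z-b)$ satisfies
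$$\phi(p)+\langle b,p-u\rangle+\tfrac12\|p-z\|^2+\tfrac12\|p-u\|^2\le\phi(u)+\tfrac12\|z-u\|^2\quad\text{for all }u.\tag{1}$$

We study the problem
$$\min_{x\in\mathbf R^n}F(x),\qquad F_i=f_i+g_i,\quad i=1,\dots,m,$$
where each $f_i\colon\mathbf R^n\to\mathbf R$ is convex with $L$-Lipschitz gradient, and each $g_i$ is closed, proper and convex. Fix $\ell\ge L>0$ and $x^0\in\operatorname{dom}F:=\bigcap_i\operatorname{dom}g_i$. After subtracting constants from the objectives, we may and do assume that $F(x^0)=0$. An *oracle call* at $y$ returns $f_i(y)$ and $\nabla f_i(y)$ for all $i$.

Define vectors $M(u;y)$ and $D(u;y)$ by
$$\begin{aligned}M_i(u;y)&:=f_i(y)+\langle\nabla f_i(y),u-y\rangle+g_i(u),\\ D_i(u;y)&:=f_i(u)-f_i(y)-\langle\nabla f_i(y),u-y\rangle.\end{aligned}$$
Convexity and the descent lemma give
$$F(u)=M(u;y)+D(u;y),\qquad 0\le D_i(u;y)\le\tfrac\ell2\|u-y\|^2.\tag{2}$$

Let $X^*$ be the set of weakly Pareto optimal points, that is, points $x^*$ for which no $x$ has $F(x)<F(x^*)$. The merit function of [22],
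$$u_0(x):=\sup_{u\in\operatorname{dom}F}\ \min_i\,[F_i(x)-F_i(u)],\qquad x\in\operatorname{dom}F,$$
is nonnegative and vanishes exactly on $X^*$. We use the same assumption as [21, 23].

**Assumption 2.1.** For every $x$ with $F(x)\le F(x^0)$, there is $x^*\in X^*$ with $F(x^*)\le F(x)$. Moreover,
$$R:=\sup_{x^*\in X^*,\ F(x^*)\le F(x^0)}\ \inf_{u:\,F(u)=F(x^*)}\|u-x^0\|^2<\infty.$$

We will control $u_0$ through $\Phi:=\max_iF_i$.

**Lemma 2.1.** *Suppose that Assumption 2.1 holds. Let $x\in\operatorname{dom}F$ and $A>0$ satisfy $A[\Phi(x)-\Phi(u)]\le\frac12\|x^0-u\|^2$ for all $u\in\operatorname{dom}F$. Then*
$$u_0(x)\le\Phi(x)-\inf\Phi\le\frac R{2A}.$$

*Proof.* An index attaining $\Phi(u)$ shows that $\min_i[F_i(x)-F_i(u)]\le\Phi(x)-\Phi(u)$, which gives the first inequality. Since $\Phi(x^0)=0$, the infimum of $\Phi$ can be taken over points $u$ with $F(u)\le0$. For such $u$ and any $R'>R$, the assumption provides $u'$ with $F(u')\le F(u)$ and $\|u'-x^0\|^2\le R'$. Hence $\Phi(x)-\Phi(u)\le\Phi(x)-\Phi(u')\le R'/(2A)$. ∎

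## 3 The accelerated proximal gradient method for multiobjective optimization

The method of [23] starts from $y^1=x^0$ and $t_1=1$, and sets
$$\begin{gathered}x^k=\operatorname*{argmin}_u\Bigl\{\max_i\bigl[M_i(u;y^k)-F_i(x^{k-1})\bigr]+\tfrac\ell2\|u-y^k\|^2\Bigr\},\\ t_{k+1}=\sqrt{t_k^2+\tfrac14}+\tfrac12,\qquad y^{k+1}=x^k+\frac{t_k-1}{t_{k+1}}(x^k-x^{k-1}).\end{gathered}\tag{3}$$

**Theorem 3.1** ([23, Theorems 5.1 and 5.2]). *The iterates (3) satisfy $F(x^k)\le F(x^0)$. Under Assumption 2.1, they satisfy $u_0(x^k)\le2\ell R/(k+1)^2$ for $k\ge1$.*

A sharper analysis of (3) cannot lower the leading constant. This follows from an example of a type familiar in the scalar case [25].

**Proposition 3.1.** *Fix $m$ and $\ell,R>0$. For each $k$ there is a problem satisfying Assumption 2.1 with constant $R$ on which (3) gives $u_0(x^k)=(2+o(1))\ell R/k^2$, as $k\to\infty$.*

*Proof.* Take $n=1$, $x^0=\sqrt R$ and $f_i(x)=cx$ with $c>0$, and let every $g_i$ be the indicator function of $[0,\infty)$. Put $t_0=0$, so that $t_j^2=t_{j-1}^2+t_j$ for all $j\ge1$. While the constraint is inactive, induction gives $t_jx^j-(t_j-1)x^{j-1}=x^0-ct_j^2/\ell$, and therefore
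$$x^j=x^0-cB_j/\ell,\qquad B_j:=t_j^{-2}\sum_{p=1}^jt_p^3.$$
The sequence $B_j$ is increasing, and $t_j\sim j/2$ gives $B_j\sim j^2/8$. With $c=\ell\sqrt R/(2B_k)$, the constraint is inactive through iteration $k$, and $u_0(x^k)=cx^k=\ell R/(4B_k)$. ∎

The next result limits what any other method can achieve.

**Theorem 3.2** (Drori [4]). *Let $n\ge k+1$ and $\vartheta_k:=(1+\sqrt{1+8t_k^2})/2$. Consider any deterministic method that makes at most $k$ calls to a first-order oracle and returns a point $x$. Its worst-case error $f(x)-\min f$, over convex $f\colon\mathbf R^n\to\mathbf R$ with $L$-Lipschitz gradient and starting points within distance $\sqrt R$ of a minimizer, is at least $LR/(2\vartheta_k^2)$.*

Note that $2\vartheta_k^2\sim k^2$.

## 4 An asymptotically optimal proximal gradient method

Our method maintains a number $A_k>0$, two points $x^k,z^k$, and a vector of *slacks* $s^k>0$ in $\mathbf R^m$. It is designed so that
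$$A_kF_i(x^k)+s_i^k+\tfrac12\|z^k-u\|^2\le A_k\Phi(u)+\tfrac12\|x^0-u\|^2\tag{4}$$
for all $i$ and all $u\in\operatorname{dom}F$. By Lemma 2.1, we then want $A_k$ to grow as quickly as possible. The slacks determine weights $\lambda(s)\in\Delta^m$ by
$$\lambda(s)_i:=\frac{1/s_i}{\sum_j1/s_j}.$$

**Initialization.** Put $y^1=x^0$, $A_1=1/(2\ell)$ and
$$\psi_1:=\max_iM_i(\cdot\,;x^0),\qquad p:=\operatorname{prox}_{A_1\psi_1}(x^0),\qquad r:=\tfrac13\|p-x^0\|.$$
If $r=0$, then $x^0$ minimizes $\psi_1$, so $\Phi\ge\psi_1\ge0$ and $u_0(x^0)=0$. In this case we set $x^k=x^0$ for all $k$, and there is nothing to prove. From now on we assume $r>0$. Let $(x^1,\zeta_1)$ minimize
$$\zeta-\frac{r^2}m\sum_{i=1}^m\log\bigl(\zeta-A_1M_i(u;x^0)\bigr)+\tfrac12\|u-x^0\|^2\tag{5}$$
over $(u,\zeta)$, the value being $+\infty$ unless all arguments of the logarithms are positive. Set $z^1:=x^1$ and $s^1:=\zeta_1\mathbf 1-A_1M(x^1;x^0)$.

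**Lemma 4.1.** *The function (5) has a minimizer. With $d:=\|x^1-x^0\|$ and $\bar\lambda:=\lambda(s^1)$, we have $\bar\lambda_i=r^2/(ms_i^1)$ and $2r\le d\le4r$. Moreover, for all $i$ and $u\in\operatorname{dom}F$,*
$$A_1F_i(x^1)+s^1_i\le A_1\langle\bar\lambda,F(u)\rangle+\tfrac12d^2+\langle x^1-x^0,u-x^1\rangle.\tag{6}$$
*In particular, (4) holds for $k=1$.*

*Proof.* Write $M=M(\cdot\,;x^0)$. The function (5) is closed, proper and convex. There is $C$ such that $A_1M_i(u)\ge-C(1+\|u\|)$ for all $i$ and $u$. On its domain, (5) is therefore at least
$$|\zeta|-2C(1+\|u\|)-r^2\log\bigl(|\zeta|+C(1+\|u\|)\bigr)+\tfrac12\|u-x^0\|^2.$$
Thus it is coercive and has a minimizer.

Differentiation in $\zeta$ gives $\sum_ir^2/(ms_i^1)=1$. This proves the formula for $\bar\lambda$, and hence $A_1\langle\bar\lambda,M(x^1)\rangle=\zeta_1-r^2$. Next, evaluate (5) at $(x^1+\alpha(u-x^1),\zeta_1)$, bound each $M_i$ from above by convexity, and differentiate at $\alpha=0^+$. Minimality gives
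$$A_1\langle\bar\lambda,M(u)\rangle\ge\zeta_1-r^2+\langle x^0-x^1,u-x^1\rangle\quad\text{for all }u\in\operatorname{dom}F.\tag{7}$$

Since $x^0-p\in A_1\partial\psi_1(p)$, we also have
$$\zeta_1>A_1\psi_1(x^1)\ge A_1\langle\bar\lambda,M(p)\rangle+\langle x^0-p,x^1-p\rangle.$$
Together with (7) at $u=p$, this yields $\|x^1-p\|^2\le r^2$, so $2r\le d\le4r$.

By (2), $A_1F_i(x^1)+s_i^1\le\zeta_1+d^2/4$. Now (6) follows from (7), $M\le F$ and $r^2\le d^2/4$. The last two terms of (6) add up to $\frac12\|x^0-u\|^2-\frac12\|x^1-u\|^2$, which gives (4). ∎

**The steps.** Fix $\varepsilon\in(0,1/12]$, for example $\varepsilon=1/12$, and define
$$\eta_k:=\Bigl(\frac{5m\log(3k)}k\Bigr)^{1/3},\qquad\delta_k:=\min\{\varepsilon,\eta_k\},\qquad\kappa_k:=e^{2\delta_k}.$$
These three sequences are nonincreasing, and $k\delta_k$ is nondecreasing.

Within iteration $k\ge2$ we abbreviate
$$(A,x,y,z,s):=(A_{k-1},x^{k-1},y^{k-1},z^{k-1},s^{k-1}),\qquad\delta:=\delta_k,\qquad\kappa:=\kappa_k,\qquad\lambda:=\lambda(s).$$
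The iteration is of one of three types: *plain*, *short* or *long*. In a plain step let $\Lambda:=\Delta^m$. In the other two, let
$$\Lambda:=\{\mu\in\Delta^m:\kappa^{-1}\lambda\le\mu\le\kappa\lambda\}.$$
Put $h(v):=\max_{\mu\in\Lambda}\langle\mu,v\rangle$. For any $y'$, define $\psi(u;y'):=h(M(u;y'))$ on $\operatorname{dom}F$, and $+\infty$ elsewhere. This is a closed proper convex function of $u$.

Every step chooses a stepsize $a>0$ and computes points $\hat z,z^+,w$. These determine
$$A^+:=A+a,\qquad y^k:=\frac{Ax+a\hat z}{A^+},\qquad x^+:=\frac{Ax+aw}{A^+}.\tag{8}$$
The only oracle call of the iteration is made at $y^k$.

In a *plain* or *short* step, $a$ is the positive root of $\kappa\ell a^2=A+a$, and
$$\hat z:=z,\qquad w:=z^+:=\operatorname{prox}_{a\psi(\cdot;y^k)}(z),\qquad v:=aM(w;y^k).\tag{9}$$

In a *long* step, $a:=\kappa^{-3/4}\sqrt{2A/\ell}$. Before the oracle call, we use the old model to compute the predictor
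$$b:=\kappa\ell(x-y),\qquad\hat z:=\operatorname{prox}_{\frac a2\psi(\cdot;y)}\bigl(z-\tfrac a2b\bigr).\tag{10}$$
After the call we know the difference between the new and old linearizations, which is the affine map
$$E(u):=D(u;y)-D(u;y^k).$$
We then compute the corrector
$$\begin{gathered}q:=\kappa\sum_i\lambda_i\bigl[\nabla f_i(y^k)-\nabla f_i(y)\bigr],\qquad z^+:=\operatorname{prox}_{\frac a2\psi(\cdot;y)}\bigl(\hat z-aq+\tfrac a2b\bigr),\\ w:=\tfrac12(\hat z+z^+),\qquad v:=aM(w;y)+A^+E(x^+).\end{gathered}\tag{11}$$

**Algorithm 1.** *Input:* $x^0\in\operatorname{dom}F$, $\ell\ge L$, $\varepsilon\in(0,1/12]$. Initialize as above and set $N_1:=0$. For $k=2,3,\dots$:

1. If $N_{k-1}+1>k\delta_k$, take a plain step. Otherwise, take a long step if iteration $k-1$ was an undamped short or long step, and a short step if it was not.
2. Set $s^+:=s$ after a plain step, and $s^+:=s+h(v)\mathbf 1-v$ after a short or long step.
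3. Let $\theta$ be the largest number in $[0,1]$ with $e^{-\delta}s\le(1-\theta)s+\theta s^+\le e^\delta s$.
4. Set
$$A_k:=A+\theta a,\quad x^k:=\frac{Ax+\theta aw}{A_k},\quad z^k:=(1-\theta)z+\theta z^+,\quad s^k:=(1-\theta)s+\theta s^+.$$
5. If $\theta<1$, call the iteration *damped* and set $N_k:=N_{k-1}+1$. Otherwise set $N_k:=N_{k-1}$.

Although $s^+$ may have negative entries, Step 3 ensures $s^k>0$. All proximal points lie in $\operatorname{dom}F$, and hence so does $x^k$. Plain steps are never damped. When the iteration matters, we write $a_k,\theta_k,w^k,\lambda^k$ for $a,\theta,w,\lambda$.

We now record the properties of the stepsizes. Put $T_k:=\sqrt{2\ell A_k}$, so that $T_1=1$. Within iteration $k$, write $T:=T_{k-1}$ and $T^+:=\sqrt{2\ell A^+}$.

**Lemma 4.2.** *The following statements hold for $k\ge2$.*

*(i) $\kappa^{-3/4}/\sqrt2\le T^+-T\le1$. Consequently, $T_k\le k$ and $\sum_{j=2}^ka_j\le(k^2-1)A_1$.*

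*(ii) In a long step, $T^+-T\ge\kappa^{-3/4}-\frac12\log(T^+/T)$.*

*(iii) In a long step, $a_k(\kappa_k-\kappa_k^{-1})\lambda^k\le a_{k-1}\kappa_{k-1}^{-1}\lambda^{k-1}$.*

*Proof.* (i) In a plain or short step, $(T^+)^2-T^2=2\ell a=\sqrt{2/\kappa}\,T^+$, so $T^+-T\ge1/\sqrt{2\kappa}$. If $T^+>T+1\ge2$, then $(T^+)^2-T^2>2T^+-1>\sqrt2\,T^+$, which is impossible.

In a long step, $(T^+)^2-T^2=2\ell a=2\kappa^{-3/4}T$. Hence $T^+\le\sqrt3\,T$ and
$$T^+-T=\kappa^{-3/4}\frac{2T}{T^++T}=\kappa^{-3/4}\Bigl(1-\frac{T^+-T}{T^++T}\Bigr).\tag{12}$$
Both bounds follow, since $2/(1+\sqrt3)>1/\sqrt2$. By induction $T_j\le j$, and so $a_j/A_1=2\ell a_j\le2T_{j-1}+1\le2j-1$.

(ii) Use (12) and the inequality $\log\alpha\ge2(\alpha-1)/(\alpha+1)$ for $\alpha\ge1$.

(iii) The formulas in (i) show that $\ell a\ge\kappa^{-3/4}T^+/\sqrt3$ in every type of step. Iteration $k-1$ is undamped and $\ell a_k\le T_{k-1}$, so $a_k\le\sqrt3\,\kappa_{k-1}^{3/4}a_{k-1}$. Step 3 gives $\lambda^k\le\kappa_{k-1}\lambda^{k-1}$. The claim follows because
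$$\sqrt3\,\kappa_{k-1}^{11/4}(\kappa_k-\kappa_k^{-1})\le2\sqrt3\,e^{11/24}\sinh(1/6)<0.92.\qquad∎$$

**Remark 4.1.** For large $A$ and $\kappa$ near $1$, an undamped long step increases $T_k$ by about $1$, and an undamped plain or short step increases it by about $1/\sqrt2$. If $m=1$, $g_1=0$, $\kappa=1$ and $x=y-\nabla f_1(y)/\ell$, the long step becomes
$$\hat z=z,\qquad z^+=z-a\nabla f_1(y^k),\qquad x^+=y^k-\frac A{\ell A^+}\nabla f_1(y^k).$$
This is an OGM step, up to lower-order changes in the coefficients.

## 5 Convergence rate

We first show that Algorithm 1 preserves (4), and then that most of its iterations are undamped long steps. Throughout, $i$ and $u\in\operatorname{dom}F$ are arbitrary. Within iteration $k$, define
$$W_i:=A^+\Bigl[M_i(x^+;y^k)+\frac{\kappa\ell}2\|x^+-y^k\|^2\Bigr]+s_i^+.$$
Let $\nu:=0$ in a plain step, and $\nu:=a\kappa^{-1}\lambda$ otherwise. The inequality to be propagated is
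$$W_i+\langle\nu,D(u;y^k)\rangle+\tfrac12\|\hat z-z\|^2+\tfrac12\|z^+-u\|^2\le A^+\Phi(u)+\tfrac12\|x^0-u\|^2.\tag{13}$$
Every $\mu\in\Lambda$ satisfies $a\mu\ge\nu$. Hence (2) gives, for any $y'$,
$$a\psi(u;y')\le a\Phi(u)-\langle\nu,D(u;y')\rangle.\tag{14}$$

**Lemma 5.1.** *If iteration $k$ is plain or short and (4) holds for $k-1$, then (13) holds in iteration $k$.*

*Proof.* In both cases $s_i^+\le s_i+h(v)-v_i$. The choice of $a$ gives $A^+\kappa\ell\|x^+-y^k\|^2=\|w-z\|^2$. By the convexity of $M_i(\cdot\,;y^k)$ and (2),
$$W_i\le AF_i(x)+s_i+a\psi(w;y^k)+\tfrac12\|w-z\|^2.$$
By (1) and (14), the sum of the last two terms is at most
$$a\Phi(u)-\langle\nu,D(u;y^k)\rangle+\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2.$$
Now use (4) for $k-1$ and $\hat z=z$. ∎

The next lemma is the source of the factor two.

**Lemma 5.2.** *If iteration $k$ is long and (13) holds in iteration $k-1$, then (13) holds in iteration $k$.*

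*Proof.* Iteration $k-1$ is an undamped short or long step, so its values $A^+,x^+,z^+,s^+$ are the current $A,x,z,s$. Its inequality (13), together with $\kappa_{k-1}\ge\kappa$ and Lemma 4.2(iii), gives
$$\begin{aligned}&A\Bigl[M_i(x;y)+\frac{\kappa\ell}2\|x-y\|^2\Bigr]+s_i+a(\kappa-\kappa^{-1})\langle\lambda,D(u;y)\rangle+\tfrac12\|z-u\|^2\\&\qquad\le A\Phi(u)+\tfrac12\|x^0-u\|^2.\end{aligned}\tag{15}$$
Write $\psi:=\psi(\cdot\,;y)$, $\xi:=z^+-\hat z$ and $\bar E:=\kappa\langle\lambda,E(\cdot)\rangle$. The function $\bar E$ is affine with gradient $q$. By (8),
$$c:=\frac\ell2\|x^+-y^k\|^2=\frac{\ell a^2}{8(A^+)^2}\|\xi\|^2.$$

We begin by bounding $W_i$. Since $M(\cdot\,;y^k)=M(\cdot\,;y)+E$, convexity gives $A^+M_i(x^+;y^k)\le AM_i(x;y)+v_i$. Thus
$$W_i\le AM_i(x;y)+s_i+h(v)+\kappa A^+c,\qquad h(v)\le a\psi(w)+A^+h(E(x^+)).$$
By (2), the vector $E(x^+)+c\mathbf 1$ is nonnegative. As $\mu\le\kappa\lambda$ on $\Lambda$, it follows that
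$$h(E(x^+))=h(E(x^+)+c\mathbf 1)-c\le\bar E(x^+)+(\kappa-1)c.$$
Using $A^+\bar E(x^+)=A\bar E(x)+a\bar E(w)$ and $A^+\ge A$, we obtain
$$W_i\le AM_i(x;y)+s_i+A\bar E(x)+a\bigl[\psi(w)+\bar E(w)\bigr]+\frac{(2\kappa-1)\ell a^2}{8A}\|\xi\|^2.\tag{16}$$

Next we bound $\bar E(x)$. By (2), $\bar E(u')\le\frac{\kappa\ell}2\|u'-y\|^2$ for every $u'\in\mathbf R^n$. Taking $u'=y+q/(\kappa\ell)$ and using $\bar E(x)=\bar E(u')+\langle q,x-u'\rangle$, we get
$$\bar E(x)\le\langle q,x-y\rangle-\frac{\|q\|^2}{2\kappa\ell}=\frac{\kappa\ell}2\|x-y\|^2-\frac{\|q-b\|^2}{2\kappa\ell}.\tag{17}$$

Now apply (1) to the proximal steps (10) and (11), and add the results. The linear terms sum to
$$\tfrac a2\langle b,\hat z-u\rangle+\langle aq-\tfrac a2b,z^+-u\rangle=a\langle q,w-u\rangle+\tfrac a2\langle q-b,\xi\rangle.$$
Since $2\psi(w)\le\psi(\hat z)+\psi(z^+)$, this yields
$$\begin{aligned}&a\bigl[\psi(w)+\bar E(w)\bigr]+\tfrac12\|\hat z-z\|^2+\tfrac12\|z^+-u\|^2\\&\qquad\le a\bigl[\psi(u)+\bar E(u)\bigr]+\tfrac12\|z-u\|^2-\tfrac a2\langle q-b,\xi\rangle-\tfrac12\|\xi\|^2.\end{aligned}\tag{18}$$

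Substitute (17) and (18) into (16). By Young's inequality, the terms containing $q-b$ or $\xi$ satisfy
$$-\frac A{2\kappa\ell}\|q-b\|^2-\frac a2\langle q-b,\xi\rangle+\Bigl(\frac{(2\kappa-1)\ell a^2}{8A}-\frac12\Bigr)\|\xi\|^2\le\Bigl(\frac{(3\kappa-1)\ell a^2}{8A}-\frac12\Bigr)\|\xi\|^2.$$
The right-hand side is nonpositive, because $\ell a^2=2A\kappa^{-3/2}$ and $3\kappa-1\le2\kappa^{3/2}$. Therefore
$$\begin{aligned}&W_i+\tfrac12\|\hat z-z\|^2+\tfrac12\|z^+-u\|^2\\&\qquad\le A\Bigl[M_i(x;y)+\frac{\kappa\ell}2\|x-y\|^2\Bigr]+s_i+\tfrac12\|z-u\|^2+a\bigl[\psi(u)+\bar E(u)\bigr].\end{aligned}$$
Finally, (14) and the definition of $E$ give
$$\psi(u)+\bar E(u)\le\Phi(u)+(\kappa-\kappa^{-1})\langle\lambda,D(u;y)\rangle-\kappa\langle\lambda,D(u;y^k)\rangle.$$
Combining the last two inequalities with (15) and $a\kappa\lambda\ge\nu$ proves (13). ∎

**Theorem 5.1.** *Algorithm 1 satisfies (4) for every $k\ge1$. In particular, $F(x^k)\le F(x^0)$.*

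*Proof.* We prove (4), together with (13) for $k\ge2$, by induction. Lemma 4.1 covers $k=1$. For $k\ge2$, Lemma 5.1 or 5.2 gives (13). By (2), $W_i\ge A^+F_i(x^+)+s_i^+$ and $D\ge0$. Moreover,
$$A_k=(1-\theta)A+\theta A^+,\qquad A_kx^k=(1-\theta)Ax+\theta A^+x^+.$$
Add $\theta$ times (13) to $1-\theta$ times (4) for $k-1$. The convexity of $F_i$ gives
$$\begin{aligned}&A_kF_i(x^k)+s_i^k+\frac{1-\theta}2\|z-u\|^2+\frac\theta2\bigl(\|z^+-u\|^2+\|\hat z-z\|^2\bigr)\\&\qquad\le A_k\Phi(u)+\tfrac12\|x^0-u\|^2.\end{aligned}\tag{19}$$
The convexity of the squared norm now gives (4). Taking $u=x^0$ in (4) shows that $F(x^k)\le0=F(x^0)$. ∎

To count the damped iterations we use the potential
$$P_k:=\sum_{i=1}^m\log\frac{s_i^k}{s_i^1}.$$
The initialization (5) was chosen so that $P_k$ has an upper bound depending only on $m$ and $k$.

**Lemma 5.3.** *For every $k\ge1$, we have $P_k\le4m\log(3k)$.*

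*Proof.* With $d$ and $\bar\lambda$ from Lemma 4.1, put
$$Q_j:=A_j\bigl[\Phi(x^1)-\langle\bar\lambda,F(x^j)\rangle\bigr]+\tfrac12d^2,\qquad Q:=\max_{1\le j\le k}Q_j.$$
Take $u=x^1$ in (4) and (19), and average over $i$ with the weights $\bar\lambda_i$. For $1\le j\le k$ we get
$$\langle\bar\lambda,s^j\rangle+\tfrac12\|z^j-x^1\|^2\le Q,\tag{20}$$
and in each iteration $j$ with $2\le j\le k$ we get $\theta_j\bigl(\|z^+-x^1\|^2+\|\hat z-z^{j-1}\|^2\bigr)\le2Q$.

In a plain or short step, it follows that $\theta_j\|w^j-x^1\|\le\sqrt{2Q}$. In a long step,
$$\theta_j\|w^j-x^1\|\le\frac{\theta_j}2\bigl(\|z^+-x^1\|+\|\hat z-z^{j-1}\|\bigr)+\frac12\|z^{j-1}-x^1\|\le\sqrt Q+\sqrt{Q/2}.$$
Both bounds are at most $2\sqrt Q$. By Step 4 and Lemma 4.2(i), for $j\le k$,
$$A_j\|x^j-x^1\|\le\sum_{l=2}^j\theta_la_l\|w^l-x^1\|\le2(k^2-1)A_1\sqrt Q.$$

On the other hand, (6) at $u=x^j$ gives
$$A_1\bigl[\Phi(x^1)-\langle\bar\lambda,F(x^j)\rangle\bigr]\le\tfrac12d^2+d\|x^j-x^1\|.$$
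Since $A_j\le k^2A_1$, we conclude that $Q\le k^2d^2+2(k^2-1)d\sqrt Q$. This implies $\sqrt Q\le2k^2d\le8k^2r$. Hence, by (20),
$$\frac1m\sum_i\frac{s_i^k}{s_i^1}=\frac{\langle\bar\lambda,s^k\rangle}{r^2}\le64k^4\le(3k)^4.$$
The concavity of the logarithm completes the proof. ∎

**Lemma 5.4.** *For every $k\ge2$, we have $N_k\le k\delta_k$. If $\eta_k\le\varepsilon$, then iteration $k$ is not plain.*

*Proof.* The first claim follows by induction from Step 1, because plain steps are undamped and $k\delta_k$ is nondecreasing.

For the second claim we track the potential, which plain steps leave unchanged. In a short or long step, put
$$\sigma_i:=\log(s_i^k/s_i)\in[-\delta,\delta],\qquad S_+:=\sum_i\max\{\sigma_i,0\},\qquad S_-:=\sum_i\max\{-\sigma_i,0\}.$$
For every $\mu\in\Lambda$,
$$\langle\mu,s^k-s\rangle=\theta\bigl[h(v)-\langle\mu,v\rangle\bigr]\ge0.$$
Let $c_i:=e^{-\delta}$ if $\sigma_i\ge0$, and $c_i:=e^\delta$ otherwise. The vector with entries $c_i\lambda_i/\sum_jc_j\lambda_j$ belongs to $\Lambda$. Choosing it as $\mu$, and bounding the exponential by its chords on $[0,\delta]$ and $[-\delta,0]$, we find
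$$0\le\sum_ic_i(e^{\sigma_i}-1)\le\frac{1-e^{-\delta}}\delta\bigl(S_+-e^\delta S_-\bigr).$$
Thus $S_+\ge e^\delta S_-$, and
$$P_k-P_{k-1}=S_+-S_-\ge(1-e^{-\delta})S_+\ge0.$$

If the step is damped, then $|\sigma_i|=\delta$ for some $i$, so $S_+\ge\delta$. The potential then grows by at least $\delta(1-e^{-\delta})\ge\frac{23}{24}\delta^2$. As $\delta_j$ is nonincreasing, Lemma 5.3 gives $\frac{23}{24}N_k\delta_k^2\le4m\log(3k)$ for every $k$. Since $m\log(3k)/\delta_k^2\ge144$, we obtain
$$N_{k-1}+1\le N_k+1\le\frac{5m\log(3k)}{\delta_k^2}.$$
If $\eta_k\le\varepsilon$, the right-hand side equals $k\delta_k$, so Step 1 does not select a plain step. ∎

We can now state the main result.

**Theorem 5.2.** *Suppose that Assumption 2.1 holds, and put*
$$\tau_k:=\frac{m\log(3k)}k,\qquad\rho_k:=7\tau_k^{1/3}+\frac{3\tau_k}{2\varepsilon^3}.$$
*Algorithm 1 computes $x^k$ with $k$ oracle calls, and*
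$$u_0(x^k)\le\frac{\ell R}{(1-\rho_k)^2k^2}\qquad\text{whenever }\rho_k<1.\tag{21}$$
*In addition, for all $k\ge1$ and all $m$,*
$$u_0(x^k)\le\frac{(2+13\varepsilon)\ell R}{k^2}.\tag{22}$$
*Both bounds also hold for $\Phi(x^k)-\inf\Phi$.*

*Proof.* Theorem 5.1 and Lemma 2.1 give
$$u_0(x^k)\le\Phi(x^k)-\inf\Phi\le\frac{\ell R}{T_k^2},$$
so it suffices to bound $T_k$ from below.

The sequence $T_j$ is nondecreasing, and each undamped iteration increases it by at least $e^{-3\varepsilon/2}/\sqrt2$. Since $T_1=1$ and $N_k\le\varepsilon k$,
$$T_k\ge(1-\varepsilon)e^{-3\varepsilon/2}\,k/\sqrt2.\tag{23}$$
The function $2e^{3\varepsilon}/(1-\varepsilon)^2$ is convex, and it is at most $2+13\varepsilon$ at both ends of $[0,1/12]$. This proves (22).

For (21), let $J$ be the largest $j\le k$ with $\eta_j>\varepsilon$. It exists because $\eta_1>1$, and it satisfies $J\le5m\log(3k)/\varepsilon^3$. By Lemma 5.4, no iteration $j$ with $J<j\le k$ is plain. Hence an iteration $j$ with $J+1<j\le k$ is long unless its predecessor is damped. At most $J+N_k$ of the iterations $2,\dots,k$ are therefore not long.

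By Lemma 4.2 and $\kappa_j^{-3/4}\ge1-\frac32\delta_j$,
$$1-(T_j-T_{j-1})\le\begin{cases}1&\text{if iteration $j$ is damped},\\ 0.3+\frac32\delta_j&\text{if it is undamped and not long},\\ \frac32\delta_j+\frac12\log(T_j/T_{j-1})&\text{if it is undamped and long}.\end{cases}$$
Summing over $j=2,\dots,k$ and using $T_k\le k$, we get
$$k-T_k\le1.3N_k+0.3J+\frac32\sum_{j=2}^k\delta_j+\frac12\log k.$$
Here $N_k\le k\eta_k$. Also $\sum_{j\le k}\delta_j\le\frac32k\eta_k$, because $\sum_{j\le k}j^{-1/3}\le\frac32k^{2/3}$. Finally, $\frac12\log k\le\frac12k^{2/3}\le0.45\,k\eta_k$. Therefore
$$k-T_k\le4k\eta_k+\frac{3m\log(3k)}{2\varepsilon^3}\le\rho_kk,$$
since $4\cdot5^{1/3}<7$. This proves (21). ∎

The theorem determines the worst-case complexity to leading order. Consider all problems with $m$ objectives, in any dimension, that satisfy Assumption 2.1 with $L=1$ and $R\le1$. Let $\mathcal E_m(k)$ be the infimum, over deterministic methods with $k$ oracle calls and unrestricted access to $g_1,\dots,g_m$, of the worst-case value of $u_0$ at the output.

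**Corollary 5.1.** *For every fixed $m$, and more generally for $m=m(k)=o(k/\log k)$,*
$$\lim_{k\to\infty}k^2\,\mathcal E_m(k)=1.$$

*Proof.* Under this condition $\rho_k\to0$, so (21) with $\ell=1$ gives the upper bound. For the lower bound, take $f_1=\dots=f_m=f$ and $g_i=0$. Then $u_0=f-\min f$, and $R$ is the squared distance from $x^0$ to the set of minimizers. Theorem 3.2 gives $\mathcal E_m(k)\ge1/(2\vartheta_k^2)$. ∎

**Corollary 5.2.** *Every accumulation point of $\{x^k\}$ is weakly Pareto optimal, even without Assumption 2.1.*

*Proof.* Neither (4) nor (23) uses the assumption, and together they give $\Phi(x^k)\to\inf\Phi$. By lower semicontinuity, every accumulation point minimizes $\Phi$, and hence belongs to $X^*$. ∎

**Remark 5.1.** The improvement over Theorem 3.1 requires $k$ to be large compared with $m$, and we have not optimized the numerical constants. For example, let $\varepsilon=1/12$ and $k\ge5\cdot10^4\,m\log(3k)$. Then $\rho_k<1/4$, so (21) is below $16\ell R/(9k^2)$ and improves on the uniform bounds of [9, 23]. For smaller $k$, (22) limits the loss relative to $2\ell R/k^2$ to a factor $1+6.5\varepsilon$. If the number of oracle calls is prescribed, the method with the better guarantee can be chosen in advance from $k$ and $m$.

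## 6 Solving the subproblems via their duals

Each iteration solves at most two subproblems. Apart from (5), they have the form
$$\min_u\ \max_{\mu\in\Lambda}\ \Bigl\{\alpha\langle\mu,M(u;y)\rangle+\tfrac12\|u-c\|^2\Bigr\},\qquad\alpha>0,\quad c\in\mathbf R^n.\tag{24}$$
For $\Lambda=\Delta^m$, this is a subproblem of the type solved by duality in [23, Section 6]. The same approach applies to our boxes. For $\mu>0$, the expression in braces has the unique minimizer
$$u(\mu)=\operatorname{prox}_{\alpha\sum_i\mu_ig_i}\Bigl(c-\alpha\sum_i\mu_i\nabla f_i(y)\Bigr).$$
Its minimum value $\omega(\mu)$ is concave and upper semicontinuous, so it has a maximizer $\mu^*$ on the box $\Lambda$. By Sion's minimax theorem [18] on $\operatorname{dom}F\times\Lambda$, the value of (24) is $\omega(\mu^*)$, and its solution is therefore $u(\mu^*)$. When all $g_i$ vanish, this dual is a quadratic program in $m$ variables.

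The initialization has a similar dual. With $\alpha=A_1$ and $c=y=x^0$, inequality (7) says that $x^1=u(\bar\lambda)$. Moreover, for positive $\mu\in\Delta^m$,
$$\omega(\mu)\le\zeta_1-\langle\mu,s^1\rangle+\tfrac12d^2,$$
with equality at $\bar\lambda$. Since $\bar\lambda_i=r^2/(ms_i^1)$, the vector $\bar\lambda$ is the unique maximizer of
$$\omega(\mu)+\frac{r^2}m\sum_i\log\mu_i$$
over positive $\mu\in\Delta^m$. It determines both $x^1$ and $s^1$.

## 7 Conclusion

For every fixed number of objectives, the best worst-case merit value after $k$ oracle calls is $(1+o(1))LR/k^2$. Algorithm 1 attains this value, which is half the worst case of multiobjective FISTA, under the same assumptions and without leaving the initial level set.

The gain concerns oracle calls. A long step solves two subproblems where (3) solves one, so the method is intended for problems in which Jacobian evaluations dominate the cost. We have not tested it numerically, and we do not claim that the remainder $(m\log k/k)^{1/3}$ is sharp.
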